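# Fair Battery Sharing with a Capacity Independent of the Number of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shared battery is most attractive when each user can treat it as her own. We determine how much storage this takes in the model of Chadha, Kulkarni and Nair, where fairness forbids a user from drawing more energy on average than she injects. We require that each of $n$ independent users receive, under this constraint, a fraction $1-\delta$ of the service of a private battery of size $B$. For Markov net generation, a capacity of order $B/\delta$ suffices for every $n$, whatever the drifts, magnitudes and mixing times, and this order cannot be improved. For net generation that is i.i.d. in time, the worst-case requirement is $B\min\{n,\,2\log_2\log_2(1/\delta)\}$ to within $8B$. Thus exact emulation of private batteries permits almost no saving, while any positive tolerance bounds the requirement uniformly in the number of users.

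**Index Terms:** Battery sharing, fairness, loss of load rate, statistical multiplexing

## I. Introduction

Storage is a major cost of reliable renewable power, and a battery owned by a single user is idle much of the time. Pooling could reduce this cost. A user will join the pool, however, only if she is served about as well as she would be alone, and is not made to subsidize her neighbours.

Chadha, Kulkarni and Nair [1] formalized the second requirement: no user's long-run net contribution may be negative. They showed that it can multiply the loss of load by an arbitrarily large factor. They also described the ideal outcome of sharing, in which every user experiences the battery as her own. We ask how much storage this ideal costs. How large must a fairly operated battery be to give each of $n$ independent users a fraction $1-\delta$ of the energy that she would draw from a private battery of size $B$?

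Partitioning the battery takes capacity $nB$. The usual overbooking argument, which applies Hoeffding's inequality to the sum of the private occupancies, reduces this to order $B\sqrt{n\log(1/\delta)}$. We show that the dependence on $n$ can be removed altogether.

We first consider Markov users, and prove that the worst-case capacity over all populations is $\Theta(B/\delta)$ (Theorem III.1). The constants are absolute. The users may be net generative or net demanding, and their volumes and time scales may differ arbitrarily. The main difficulty is to obtain exact fairness and an individual guarantee with no control on mixing. Our policy has each user's transactions gradually offset by the *other* users, at rates that do not depend on her own behaviour.

We then consider users whose net generation is i.i.d. in time. Here we find the capacity to within $8B$ for all $n$, and its dependence on $\delta$ is doubly logarithmic (Theorem IV.1). For example, a battery of size $17B$ replaces any number of private batteries of size $B$, fairly, with each user giving up at most a fraction $2^{-32}$ of her service. With $\delta=0$, a capacity of $(n-8)B$ can be necessary.

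### Literature Survey

The closest work is by Deulkar, Nair and Kulkarni [2]. They consider a fixed number of independent, net generative Markov users who share a greedily operated battery. They show that the large-battery decay exponent of the loss of load probability is at least the smallest standalone exponent. As they note, this does not control how the prefactor depends on $n$. It also imposes no fairness constraint and does not compare each user with her own standalone performance. Our results do all three, at every battery size.

Deulkar and Nair [3] construct mutually beneficial arrangements for two agents who keep their own batteries. Selling more virtual storage than is installed is studied in [4], [5], with an emphasis on pricing and operation. Losses of order $1/b_{\max}$ are known in memoryless inventory models. Cohen [6] obtains the tight ratio $b_{\max}/(b_{\max}+1)$ for gains from trade with unit Poisson arrivals. Onyeze et al. [7] trade envy against stockouts and overflow under i.i.d. supply.

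Several of our tools have precedents. Choosing moves that preserve a prescribed law is the idea of the Metropolis algorithm, and is used for online balancing in [8]. Noise with very rapidly decaying tails is used for differential privacy in [9]. Our i.i.d. lower bound is a layered induction in the spirit of [10], and the Appendix uses the offset symmetrization of [11].

## II. Model and Preliminaries

### A. Notation

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and $[x]_I$ for the projection of $x$ onto an interval $I$. The letter $c$ denotes a positive absolute constant whose value may change between occurrences.

### B. Model

We use the model of [1] with independent users. The net generation $X_i(t)\in\mathbb Z$ of user $i\in\{1,\dots,n\}$ in slot $t\ge0$ is a function of a finite Markov chain in steady state. The $n$ chains are independent and otherwise arbitrary. The operator knows their laws and observes them causally.

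In each slot the operator chooses, possibly at random, an integer $A_i(t)$ between $0$ and $X_i(t)$ for each user. The occupancy changes by $\sum_iA_i(t)$ and must stay in $[0,b_{\max}]$. A policy is *fair* if

$$\lim_{t\to\infty}\frac1t\sum_{u<t}\mathbb E A_i(u)\ge0\qquad\text{for all }i.$$

Since the occupancy is bounded, all these limits are then zero.

### C. Service and Emulation

The *service rate* of user $i$ is $S_i=\liminf_t\frac1t\sum_{u<t}\mathbb EA_i(u)^-$. Her loss of load rate is $\mathrm{LLR}_i=\mathbb EX_i^--S_i$.

A private battery of integer size $B\ge1$ is best operated greedily [1], so that

$$Z_i(t+1)=[Z_i(t)+X_i(t)]_{[0,B]}.$$

We start $Z_i$ in steady state, jointly with the chain of user $i$ and independently across users. The operator can simulate these processes. The private service rate is $T_i=\mathbb E(Z_i(1)-Z_i(0))^-$.

A policy is a *$\delta$-emulation* if it is fair and $S_i\ge(1-\delta)T_i$ for every $i$. Equivalently, it is fair and each user's loss of load rate exceeds her private one by at most $\delta T_i$.

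Let $C(n,B,\delta)$ be the least integer $b_{\max}$ for which every system of $n$ users has a $\delta$-emulation. Define $C_{\rm iid}(n,B,\delta)$ in the same way for systems in which each $X_i(\cdot)$ is i.i.d., with a law that may depend on $i$. Clearly $C_{\rm iid}\le C\le nB$.

Our policies serve users $1,\dots,n$ in turn within each slot, and use real-valued actions. The next lemma justifies this.

**Lemma II.1.** *Suppose such a policy keeps a real level $b$ in an interval of length at most $b_{\max}\in\mathbb N$. Then an admissible integer policy has the same service rates and net contributions.*

*Proof.* Translate the interval into $[0,b_{\max}]$. Draw one independent uniform variable $\xi\in[0,1)$ and keep the occupancy at $\lfloor b+\xi\rfloor$. This rounding is monotone, commutes with integer shifts and has mean $b$. It therefore preserves admissibility and each $\mathbb EA_i(t)^\pm$.

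If the battery starts at a different occupancy, truncate the planned actions at the boundaries. Each truncation reduces the discrepancy by the amount truncated, so the total truncation is at most $b_{\max}$. ∎

## III. Emulating Private Batteries under Markov Generation

In this section we prove that a fixed capacity serves any number of users.

**Theorem III.1.** *For all $B\ge1$ and $0<\delta\le1/8$,*

$$\frac{B}{128\,\delta}\;\le\;\sup_n C(n,B,\delta)\;\le\;\frac{cB}{\delta}.$$

We begin with the lower bound and then construct the policy.

### A. Fundamental limit

Let each $X_i$ be the chain on $\{-B,B\}$ that changes sign with probability $1-\delta$. Then $T_i=B(1-\delta)/2$.

Let $\Sigma$ be the sum of the $n$ signs in a slot. The energy served in that slot is at most the demand, and at most the surplus plus $b_{\max}$. Hence it is at most $B(n-|\Sigma|)/2+b_{\max}$. Hölder's inequality gives

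$$\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{(\mathbb E\Sigma^4)^{1/2}}\ge\frac{\sqrt n}{2}.$$

A $\delta$-emulation has total service rate at least $nB(1-2\delta)/2$, so $b_{\max}\ge B(\sqrt n-4\delta n)/4$. Taking $n=\lfloor1/(8\delta)\rfloor^2$ proves the lower bound.

### B. Reduction to unit requests

Write $Z_i=\sum_{v=1}^B\mathbb I\{Z_i\ge v\}$. The increments of these $B$ layers have a common sign, and their sum lies between $0$ and $X_i$. Granting a fraction in $[0,1]$ of each increment is therefore admissible. We give each layer its own part of the battery. It thus suffices to treat independent stationary processes $Z_i\in\{0,1\}$ with capacity $c/\delta$.

*Step* $k=nt+i$ belongs to user $o(k)=i$ and carries the *request* $x_k=Z_i(t+1)-Z_i(t)$. A step with $x_k\ne0$ is an *event*. We use only three facts:

- different users' request sequences are independent;
- $\mathbb Ex_k=0$ for every $k$;
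- the events of each user alternate between $+1$ and $-1$.

For an interval $I$ of steps, $x(I)$ denotes the sum of its requests and $\nu(I)$ its number of events. A subscript $i$ restricts these quantities to user $i$, and a subscript $-i$ omits her. The index $i=0$ means that nobody is omitted.

We repeatedly use the following form of summation by parts. If all subinterval sums of $(y_l)_{l\in I}$ have modulus at most $\Gamma$, and $w_l\in[0,1]$ has total variation at most $V$ on $I$, then

$$\Big|\sum_{l\in I}w_ly_l\Big|\le(1+V)\Gamma.\tag{1}$$

### C. Fair streams

A *stream* is specified by an integer window $N$ and weights $w_k\in[0,1]$, where $w_k$ is a function of the earlier requests of users other than $o(k)$. Its level is

$$b(k)=\sum_{l\le k}\Big(1-\frac{\nu_{-o(l)}(l,k]}{N}\Big)^{+}w_lx_l .$$

In words, a fraction $w_l$ of request $l$ is admitted, and is then offset in equal parts at the next $N$ events of other users.

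For $h\ge1$, let $Y_i^h(k)$ be the sum of $w_lx_l$ over the events $l\le k$ of user $i$ with $\nu_{-i}(l,k]<h$. We call these events *counted*, and put $Y^h=\sum_iY_i^h$. Let $J_h(k)$ be the longest interval of steps that ends at $k$ and contains at most $h$ events.

**Lemma III.1.** *Every stream satisfies $\mathbb Eb(k)=0$ and*

$$b(k)=\frac1N\sum_{h=1}^NY^h(k),\qquad b(k)-b(k-1)=\big(w_k-x_kr(k)\big)x_k,$$

*where the correction is $r(k)=\frac1N\sum_{i\ne o(k)}Y_i^N(k-1)$. Moreover, all events of $J=J_h(k)$ are counted in $Y^h(k)$, and at most $\sqrt{2h}$ users have a counted event outside $J$.*

*Proof.* The coefficient of $x_l$ in $b(k)$ depends only on users other than $o(l)$. It is thus independent of $x_l$, which gives $\mathbb Eb(k)=0$. The two identities follow from the definitions. An event $l\in J$ is counted because $\nu(l,k]<h$.

Suppose user $i$ has a counted event before $J$. Then $\nu(J)=h$, and her last event before $J$ is counted. Let it be the $e_i$-th most recent of all events before $J$. Then $e_i-1+h-\nu_i(J)<h$, so $e_i\le\nu_i(J)$. The $e_i$ are distinct positive integers with sum at most $h$. Hence there are at most $\sqrt{2h}$ of them. ∎

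The change of level at step $k$ is the action of user $o(k)$, and it has mean zero. Consequently **every fixed linear combination of streams is exactly fair**. It remains to find a combination whose level is bounded, and whose granted fractions lie in $[0,1]$ and are usually close to one.

### D. Measuring imbalance

For $\gamma>0$ and $i\in\{0,\dots,n\}$, define

$$W^i_\gamma(k)=\Big(\max_{1\le p\le q\le k,\ \sigma=\pm1}\ \sum_{j\ne i}\max\big\{\sigma x_j[p,q]-\gamma\nu_j[p,k],\,-10\big\}\Big)^+ .$$

This is the largest past imbalance among the users other than $i$, discounted by its age, with each user's influence capped. It does not depend on the requests of user $i$. The following properties are immediate.

- **W1.** $|x_{-i}[p,q]|\le W^i_\gamma(k)+\gamma\nu_{-i}[p,k]$ whenever $p\le q\le k$.
- **W2.** $W^i_\gamma$ falls by at most $\gamma$ at an event of a user other than $i$, and does not fall at any other step.
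- **W3.** $|W^i_\gamma-W^0_\gamma|\le10$.

The only tail estimate we need is proved in the Appendix.

**Lemma III.2.** *If $1/\gamma$ is a positive integer, then $\mathbb P[W^i_\gamma(k)>y]\le c\,e^{-\gamma y/c}$ for all $n,i,k$ and $y>0$.*

### E. The policy

Let $\varepsilon$ be a power of $1/2$, and let $M$ be the least integer with $2^M\ge\ln^2(1/\varepsilon)$. For $0\le m\le M$, set

$$\varepsilon_m=4^m\varepsilon,\qquad K_m=2^{-m}/\varepsilon,\qquad N_m=K_m/\varepsilon_m,\qquad\alpha_m=300\,\varepsilon_m,$$

and put $\alpha=\sum_m\alpha_m$. Note that $N_m=8^{-m}N_0$ and $N_m\le K_m^2$.

Throughout, $\varepsilon$ is smaller than a suitable absolute constant. Since $2^M$ grows only polylogarithmically in $1/\varepsilon$, this lets us take $32^M\varepsilon$ as small as we wish. In particular, $K_m$ and $N_m$ are large integers and $\varepsilon_m$ is small.

Let $\varphi(u)=\min\{1,(2-u)^+\}$ and $\eta(u)=\min\{1,(4u-1)^+\}$. At every step, and for every $i\in\{0,\dots,n\}$, define

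$$R^i_m=W^i_{\varepsilon_m}/K_m,\qquad G^i_m=\max_{0\le\ell\le m}\varphi(R^i_\ell),\qquad G^i_{-1}=0,$$

$$s^i=600\Big(\varepsilon+\sum_{m=0}^M\varepsilon_m\eta(R^i_m)\Big),\qquad w^i_m=(G^i_m-G^i_{m-1})(1-\alpha-s^i).$$

For small $\varepsilon$ we have $\alpha+s^i\le1$, so $w_m^i\in[0,1]$. For each $m$ we use two streams.

- The *main stream* has window $N_m$ and weights $w_m^{o(k)}(k)$. Its level is $b_m$ and its correction is $r_m$.
- The *reserve stream* has window $2N_m$ and all weights equal to $1$. Its level is $\tilde b_m$ and its correction is $\tilde r_m$.

The policy keeps the level at $\sum_m(b_m+\alpha_m\tilde b_m)$. When recent requests are unbalanced, new requests are routed to shorter windows, where they are offset faster. The reserve streams keep the granted fractions nonnegative, and the margin $s^i$ keeps them at most one.

The next two lemmas hold on every sample path.

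**Lemma III.3.** *We have $|b_m|\le60K_m$ and $|r_m|\le75\varepsilon_m$.*

*Proof.* We first bound the variation of the weights. Let $I$ be an interval with $\nu_{-i}(I)\le N_m$. A $[0,1]$-valued sequence whose total rise, or total fall, is at most $v$ has total variation at most $1+2v$.

By W2, $R^i_\ell$ falls by at most $1/N_\ell$ per event of another user. So $G^i_m$ and $G^i_{m-1}$ each have total rise at most $1$ on $I$, and total variation at most $3$. Likewise $\eta(R^i_\ell)$ has total fall at most $4\cdot8^\ell$, so $s^i$ has total variation at most $5400\,\varepsilon\sum_\ell32^\ell\le1$. Hence $w^i_m$ has total variation at most $7$ on $I$.

Next, W3 gives

$$|w^i_m-w^0_m|\le\frac{20}{K_m}+24000\,\varepsilon^2\sum_\ell8^\ell\le\frac{21}{K_m}.$$

Fix $k$ and $h\le N_m$, and let $J=J_h(k)$. The events of user $i$ alternate in sign, so (1) gives $|Y_i^h(k)|\le8$. The same bound holds for the part of $Y^h_i(k)$ that precedes $J$. By Lemma III.1,

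$$\Big|Y^h(k)-\sum_{l\in J}w^0_m(l)x_l\Big|\le8\sqrt{2N_m}+\frac{21N_m}{K_m}\le33K_m.$$

If $w_m^0$ does not vanish on $J$, let $l^*$ be the last step of $J$ at which it is positive. Then $R^0_m(l^*)<2$. By W1, every subinterval of $J\cap[1,l^*]$ has request sum at most $2K_m+\varepsilon_mN_m=3K_m$ in modulus. By (1), $|\sum_{l\in J}w^0_m(l)x_l|\le24K_m$.

Thus $|Y^h(k)|\le57K_m$ in all cases. Lemma III.1 now gives $|b_m|\le57K_m$ and $|r_m|\le(57K_m+8)/N_m\le75\varepsilon_m$. ∎

**Lemma III.4.** *Let $j=o(k)$. Then:*

*(a) $|\tilde b_m(k)|\le2N_m$ and $|\tilde r_m(k)|\le1$.*

*(b) $|\tilde r_m(k)|\le4\varepsilon_m+\eta(R^j_m(k))$.*

*(c) If $r_m(k)\ne0$, then $|\tilde r_m(k)|\le3/4$. If in addition $m\ge1$, then $\eta(R^j_{m-1}(k))=1$.*

*Proof.* With unit weights, $|Y_i^h|\le1$. Also $Y_i^h=0$ unless the last event of user $i$ is among the last $h$ events. So $\sum_i|Y^h_i|\le h$, which proves (a).

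Let $J=J_{2N_m}(k-1)$. By Lemma III.1,

$$2N_m|\tilde r_m(k)|\le|x(J)|+2\sqrt{N_m}+1.$$

Suppose that $l\le k$ is a step of a user $i$ with $R^i_m(l)\le2$. Split $x(J)$ into the requests of $i$, the other requests up to $l$, and the other requests after $l$. By W1,

$$|x(J)|\le1+(2K_m+2\varepsilon_mN_m)+\nu_{-i}(l,k-1].$$

Combining the two displays,

$$|\tilde r_m(k)|\le4\varepsilon_m+\frac{\nu_{-i}(l,k-1]}{2N_m}.\tag{2}$$

If $\eta(R^j_m(k))<1$, then (2) applies with $l=k$ and gives (b). Otherwise (b) follows from (a).

If $r_m(k)\ne0$, some user $i$ has an event $l<k$ with $w^i_m(l)>0$ and $\nu_{-i}(l,k-1]<N_m$. Then $R^i_m(l)<2$, and (2) gives $|\tilde r_m(k)|\le4\varepsilon_m+1/2\le3/4$.

If also $m\ge1$, then $G^i_{m-1}(l)<1$, so $R^i_{m-1}(l)>1$. By W2 and W3,

$$R^j_{m-1}(k)\ge1-\frac{N_m}{N_{m-1}}-\frac{20}{K_{m-1}}\ge\frac12,$$

which completes (c). ∎

*Proof of the upper bound in Theorem III.1.* The policy is causal, and it is fair by Lemma III.1. By Lemmas III.3 and III.4(a), its level has modulus at most $\sum_m660K_m\le1320/\varepsilon$.

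At an event $k$ of user $j$, the policy grants the fraction

$$a_k=\sum_m\big[w^j_m+\alpha_m(1-x_k\tilde r_m)-x_kr_m\big],$$

where all quantities are evaluated at step $k$. Each bracket is nonnegative. If $r_m=0$, this follows from Lemma III.4(a). Otherwise Lemma III.4(c) gives $\alpha_m(1-x_k\tilde r_m)\ge75\varepsilon_m\ge|r_m|$.

Lemmas III.3 and III.4 also give

$$\sum_m\big(|r_m|+\alpha_m|\tilde r_m|\big)\le75\varepsilon+1200\sum_m\varepsilon_m^2+600\sum_m\varepsilon_m\eta(R^j_m)\le s^j.$$

Therefore $a_k$ is within $s^j$ of $G^j_M(1-\alpha-s^j)+\alpha$. It follows that

$$G^j_M-2s^j\le a_k\le1 .$$

In particular, the policy is admissible.

The lower bound on $a_k$ is independent of $x_k$. Since $\varepsilon_mK_m=2^m$, Lemma III.2 yields

$$\mathbb E\big[1-G^j_M+2s^j\big]\le c\,e^{-2^M/c}+1200\,\varepsilon\Big(1+c\sum_{m\ge0}4^me^{-2^m/c}\Big)\le c\,\varepsilon .$$

Hence $\mathbb E[a_k\mathbb I\{x_k=-1\}]\ge(1-c\varepsilon)\,\mathbb P[x_k=-1]$ at every step. Choose the largest permitted $\varepsilon$ with $c\varepsilon\le\delta$, sum over the $B$ layers, and apply Lemma II.1. ∎

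## IV. Emulating Private Batteries under I.I.D. Generation

In this section we show that far less storage is needed when net generation has no memory. Put $\Lambda=\log_2\log_2(1/\delta)$.

**Theorem IV.1.** *For all $n,B\ge1$ and $0<\delta\le1/16$,*

$$\big|\,C_{\rm iid}(n,B,\delta)-B\min\{n,2\Lambda\}\,\big|\le8B.$$

We measure energy in units of $B$. For the upper bound, we fix one law for the level and make every user's action preserve it. A user's service then does not depend on who else is present.

Consider one user and drop her index. Replacing $X$ by $[X]_{[-1,1]}$ leaves her private battery unchanged and only restricts our actions, so we assume $|X|\le1$. Put $g=\mathbb EX^+$ and $d=\mathbb EX^-$. We assume that both are positive, since otherwise $T=0$ and the user can be ignored. With $Z$ her stationary private occupancy, which is independent of $X$,

$$T=\mathbb E\min(X^-,Z)=\mathbb E\min(X^+,1-Z).$$

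Since $\min(x,z)\ge xz$ on $[0,1]^2$, we have $T\ge d\,\mathbb EZ$ and $T\ge g(1-\mathbb EZ)$. Thus

$$\tfrac12\min(g,d)\le T\le\min(g,d).\tag{3}$$

### A. Preserving a log-concave law

Let the level $b$ be independent of $X$, with a positive, symmetric, log-concave density $f$ on $\mathbb R$. Let $F$ be its distribution function and $\Phi(y)=\int_{-\infty}^yF$. If every request were granted, the probabilities of crossing $y$ upwards and downwards would be

$$U(y)=\mathbb E\int_0^{X^+}f(y-u)\,du,\qquad D(y)=\mathbb E\int_0^{X^-}f(y+u)\,du .$$

**Lemma IV.1.** *The ratio $U/D$ is nondecreasing. There is a randomized move $b\to b'$, with $b'-b$ between $0$ and $X$, that crosses each $y$ in each direction with probability $\min(U(y),D(y))$. In particular, $b'$ has law $F$.*

*Proof.* By log-concavity, $f(y-u)/f(y)$ is nondecreasing in $y$ and $f(y+u)/f(y)$ is nonincreasing, for each $u\ge0$. This proves the first claim.

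We may therefore draw a ceiling $H$ and a floor $L$ in $[-\infty,\infty]$, independently of $(b,X)$, with

$$\mathbb P[H>y]=\min\{1,D(y)/U(y)\},\qquad\mathbb P[L\le y]=\min\{1,U(y)/D(y)\}.$$

If $X\ge0$, set $b'=\max\{b,\min(b+X,H)\}$. If $X<0$, set $b'=\min\{b,\max(b+X,L)\}$.

An upward crossing of $y$ is the event $\{b\le y<b+X,\ H>y\}$. A downward crossing is the event $\{b+X\le y<b,\ L\le y\}$. Both have probability $\min(U(y),D(y))$, so $\mathbb P[b'\le y]=F(y)$. ∎

The service rate of this move is $\int\min(U,D)$. We now find one $F$ for which this rate is at least $T$ for *every* law of $X$.

### B. A law that serves every user

Let $y_0=2/\ln2$ and $f_0=\frac3{16}\ln2$. Define

$$F(y)=\frac e{16}\Big(1+\frac1\tau\Big)e^{-\tau},\qquad\tau=2^{-(y+y_0)},\qquad y\le-y_0.\tag{4}$$

Let the density equal $f_0$ on $[-y_0,y_0]$, and extend by symmetry. This defines a probability law, because $F(-y_0)=1/8$ and $f_0y_0=3/8$.

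**Lemma IV.2.** *The density $f$ is log-concave. For $y\le0$, $u\in[0,1]$ and $\theta=F(y)/\Phi(y)$,*

$$F(y+u)^2\,e^{\theta(1-u)}\le F(y).\tag{5}$$

*Proof.* For $y\le-y_0$, differentiation verifies that

$$f=\frac{e\ln2}{16}\Big(\tau+1+\frac1\tau\Big)e^{-\tau},\qquad\Phi=\frac{e}{16\ln2}\,\frac{e^{-\tau}}\tau,\qquad\theta=(1+\tau)\ln2 .$$

The expression for $f$ decreases in $\tau\in(0,\infty)$ and equals $f_0$ at $\tau=1$. As a function of $z=\ln\tau\ge0$, its logarithm has second derivative

$$\frac{4+2\cosh z}{(1+2\cosh z)^2}-e^z<0.$$

So $f$ is log-concave, and the expression in (4) is an upper bound for $F$ on $[-y_0,0]$.

For $y\le-y_0$, the left side of (5) divided by the right side is thus at most

$$\frac e{16}\cdot\frac{(1+2^u/\tau)^2}{1+1/\tau}\cdot2^{1-u}\exp\Big(-\tau\big[2^{1-u}-1-(1-u)\ln2\big]\Big).$$

The square bracket is nonnegative, and the second fraction is largest at $\tau=1$. The product is therefore at most $\frac e{16}(1+2^u)^22^{-u}\le9e/32<1$.

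For $y\in[-y_0,0]$ we have $\Phi\ge F^2/(2f_0)$, since this holds at $-y_0$ and both sides have derivative $F$. Hence $\theta\le\beta:=2f_0/F(y)$. Also $F(y+u)\le F(y)e^{\beta u/2}$, so the left side of (5) is at most $F(y)^2e^\beta$. Finally, $-x\ln x\ge2f_0$ on $[1/8,1/2]$ by concavity. This gives $e^\beta\le1/F(y)$. ∎

**Lemma IV.3.** *For this $F$ and every law of $X$, we have $\int\min(U,D)\ge T$.*

*Proof.* If $U\le D$ everywhere, or $U\ge D$ everywhere, the integral equals $g$ or $d$, and (3) applies. Otherwise $U/D$ crosses $1$ at some $y$. Replacing $X$ by $-X$ reflects this point and changes neither side of the claim, so we assume $y\le0$. Then

$$\int\min(U,D)=\int_{-\infty}^yU+\int_y^\infty D=d-\mathbb E[\Phi(y-X)-\Phi(y)].\tag{6}$$

Let $\theta=F(y)/\Phi(y)$ and $\zeta=\mathbb Ee^{-\theta Z}$. Define

$$V(z)=\Phi(y)e^{-\theta z}/\zeta\quad(z\ge0),\qquad V(z)=V(0)-z\quad(z<0).$$

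This function is decreasing, and $V(Z+X)\le V([Z+X]_{[0,1]})+(Z+X)^-$. By stationarity of $Z$,

$$\mathbb E[V(Z+X)-V(Z)]\le\mathbb E(Z+X)^-=d-T.$$

In view of (6), it suffices to show that for each fixed $x\in[-1,1]$,

$$\mathbb E[V(Z+x)-V(Z)]\ge\Phi(y-x)-\Phi(y).\tag{7}$$

Integration preserves log-concavity, so $\Phi$ is log-concave. Thus $\Phi(y-x)\le\Phi(y)e^{-\theta x}$ for all $x$, and $F/\Phi$ is nonincreasing. Together these give $F(y+u)\le F(y)e^{\theta u}$ for $u\ge0$.

For $x\ge0$, the left side of (7) equals $\Phi(y)(e^{-\theta x}-1)$, and (7) follows.

For $x<0$, put $v=-V'$. It equals $1$ for $z<0$ and $F(y)e^{-\theta z}/\zeta$ for $z\ge0$. By integration over $u\in[0,-x]$, it suffices to show that $\mathbb Ev(Z-u)\ge F(y+u)$ for $u\in[0,1]$. There are two cases.

If $\zeta\ge F(y+u)$, then $v(Z-u)\ge F(y+u)e^{-\theta Z}/\zeta$, both when $Z<u$ and when $Z\ge u$. Taking expectations gives the claim.

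If $\zeta<F(y+u)$, then $Z\le1$ and (5) give

$$v(Z-u)\ge\min\Big\{1,\frac{F(y)e^{-\theta(1-u)}}{F(y+u)}\Big\}\ge F(y+u).\qquad∎$$

*Proof of the upper bound in Theorem IV.1.* Draw a virtual level $b$ from $F$, and let the users in turn apply their moves from Lemma IV.1. Each user finds a level that has law $F$ and is independent of her current request.

Keep the actual level at $[b]_{[-a,a]}$, where $a=1+y_0+\log_2\ln(1/\delta)$. The resulting actions are admissible. They have mean zero because the law of the level never changes. A user's service rate is $\int_{-a}^a\min(U,D)$.

We have $\int_{-\infty}^{-a}U\le gF(1-a)$ and $\int_{-\infty}^{-a}D\le dF(1-a)$. By symmetry the same bounds hold on $[a,\infty)$. Lemma IV.3 and (3) therefore give

$$S\ge T-2\min(g,d)F(1-a)\ge\big(1-4F(1-a)\big)T .$$

Taking $\tau=\ln(1/\delta)\ge\ln16$ in (4) shows that $4F(1-a)\le\delta$. Moreover $2a\le2\Lambda+7$. By Lemma II.1, capacity $\lceil2aB\rceil\le(2\Lambda+8)B$ suffices. So does $nB$. ∎

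### C. Fundamental limit

Users who seldom draw energy need the battery to be rarely near empty. Users who seldom inject need it to be rarely near full, since fairness ties their service to their accepted injections. We build a hierarchy of each kind.

*Proof of the lower bound in Theorem IV.1.* Let $m=\lfloor\min\{n/2,\Lambda-5/2\}\rfloor$. If $m\le0$ there is nothing to prove. Define

$$p_0=\tfrac14,\qquad p_j=2^{-j-5}p_{j-1}^2,\qquad\rho_j=p_{j-1}/4 .$$

Then $\log_2(1/p_j)=9\cdot2^j-j-7$, which implies $\delta\le\rho_j$ for $1\le j\le m$.

Let $\lambda>0$ be small. For $1\le j\le m$, user $j$ has $X_j=1$ with probability $2^{-j}\lambda$, has $X_j=-1$ with probability $\mu_j=2^{-j}\lambda\rho_j$, and has $X_j=0$ otherwise. User $m+j$ has the law of $-X_j$. Any remaining users are idle. A two-state calculation gives

$$T_j=T_{m+j}=\frac{\mu_j}{1+\rho_j}.$$

Take any $\delta$-emulation, and let $\kappa=b_{\max}/B$. Pass to a sequence of horizons along which the time-averaged law of the occupancy converges. Under the limit law, put $Q(y)=\mathbb E\min\{1,(y-b)^+\}$.

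Fix $y$ and $j\le m$. Consider a slot that starts at occupancy $b$ and has at most one active user. The change in $\min(b,y)$, plus the energy served to user $j$, is at most

$$\mathbb I\{\text{some user has a surplus}\}\min\{1,(y-b)^+\}+\mathbb I\{X_j=-1\}\min\{1,(b-y)^+\}.$$

Other slots have probability $O(\lambda^2)$, and in them the same quantity is at most $2m+1$.

The requests are independent of $b$, and the long-run average change in $\min(b,y)$ is zero. Also $\min\{1,(b-y)^+\}=1-\min\{1,(y+1-b)^+\}$. Averaging therefore gives

$$S_j\le2\lambda Q(y)+\mu_j\big(1-Q(y+1)\big)+O(m\lambda^2).$$

The error bound does not depend on the policy, so we may fix $\lambda$ to make it at most $\mu_j\rho_j$ for all $j$. Emulation requires $S_j\ge\mu_j(1-2\rho_j)$. Hence

$$Q(y+1)\le3\rho_j+2^{j+1}Q(y)/\rho_j .$$

So $Q(y)\le p_j$ implies $Q(y+1)\le p_{j-1}$. Starting from $Q(0)=0$ and using $j=m,\dots,1$, we obtain

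$$\mathbb E\min\{1,(m-b)^+\}\le1/4 .$$

By fairness, energy is *accepted* from user $m+j$ at rate at least $(1-\delta)T_j$. The same argument, applied to the free space $\kappa-b$, gives

$$\mathbb E\min\{1,(m-\kappa+b)^+\}\le1/4 .$$

Adding the two inequalities shows that $\min\{1,(2m-\kappa)^+\}\le1/2$. Hence $\kappa\ge2m-1/2\ge\min\{n,2\Lambda\}-8$. ∎

## V. Concluding Remarks and Future Work

One fairly operated battery of fixed size can stand in for arbitrarily many private batteries, provided that the users are independent and tolerate a small loss of service. The required multiple of $B$ is $\Theta(1/\delta)$ for Markov users and $2\log_2\log_2(1/\delta)+O(1)$ for i.i.d. users. Independence cannot simply be dropped: if all users follow the same sample path of the chain in Section III-A, capacity $(1-\delta)nB$ is necessary.

Both results concern the worst case over user statistics, and the constant in Theorem III.1 is large and has not been optimized. It would be useful to know which Markov models admit the doubly logarithmic law. Reversible chains with positive correlations are natural candidates. As in [1], fairness here concerns expected averages and places no hard limit on a user's overdraft. The effects of such a limit, and of a weather component common to all users, remain open.

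## Appendix: Tail of the Imbalance Statistic

We prove Lemma III.2. Fix $k$ and $i$. All sums over $j$ omit user $i$.

*Reduction to recent events.* Call an event of user $j$ *recent* if it is among her last $16/\gamma$ events in $[1,k]$. For $1\le p\le k+1$, let $z_j(p)$ be the sum of her recent requests in $[p,k]$, and let $v_j(p)$ be their number. Put $z=\sum_jz_j$ and $v=\sum_jv_j$. For $p\le q\le k$ and $\sigma=\pm1$,

$$\max\{\sigma x_j[p,q]-\gamma\nu_j[p,k],-10\}\le\sigma\big(z_j(p)-z_j(q+1)\big)-\gamma v_j(p)/2 .$$

To see this, note that the right side is at least $-9$. If $\nu_j[p,k]>16/\gamma$, the left side equals $-10$. Otherwise all events of $j$ in $[p,k]$ are recent, and the inequality is immediate.

Since $v(q+1)\le v(p)$, it follows that $W^i_\gamma(k)\le2\max_\sigma\Psi_\sigma$, where

$$\Psi_\sigma=\max_p\big(\sigma z(p)-\gamma v(p)/4\big).$$

It suffices to bound an exponential moment of $\gamma\Psi_\sigma$ by an absolute constant.

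*Symmetrization.* The difference $z_j(p)-x_j[p,k]$ has modulus at most one, and it vanishes unless $v_j(p)=16/\gamma$. As $\mathbb Ex_j[p,k]=0$, we get $|\mathbb Ez_j(p)|\le\gamma\,\mathbb Ev_j(p)/16$. Thus $g_j=\sigma z_j-\gamma v_j/8$ satisfies $\mathbb E[g_j+\gamma v_j/16]\le0$ at every $p$.

Let primes denote an independent copy of all requests, and let $\mathbb E'$ average over that copy. Then

$$\sigma z_j-\gamma v_j/4\le\mathbb E'\big[g_j-g_j'-\gamma(v_j+v_j')/16\big].$$

Exchanging any user with her copy preserves the joint law. We may therefore multiply each $g_j-g_j'$ by an independent uniform sign $\xi_j$. The inequalities of Jensen and Cauchy–Schwarz give, for $\theta>0$,

$$\mathbb Ee^{\theta\Psi_\sigma}\le\mathbb Ee^{2\theta\Psi^*},\qquad\Psi^*=\max_p\Big(\sum_j\xi_jg_j(p)-\frac{\gamma v(p)}{16}\Big).\tag{8}$$

*Chaining.* Condition on the requests. The sum $\sum_j\xi_jg_j(p)$ depends on $p$ only through $v=v(p)$. Call it $H(v)$, so that $H(0)=0$. Since

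$$|g_j(p)-g_j(p')|\le\min\{3,\,2|v_j(p)-v_j(p')|\},$$

each increment $H(v)-H(v')$ is a Rademacher sum whose squared coefficients total at most $6|v-v'|$.

In the metric $|v-v'|^{1/2}$, the interval $[0,L]$ has diameter and entropy integral $O(\sqrt L)$. The tail form of Dudley's inequality [12, Theorem 8.1.6] therefore gives

$$\mathbb P\Big[\max_{v\le L}H(v)>y\Big]\le2e^{-y^2/(cL)}\qquad(L,y>0).$$

If $\Psi^*>y$, some $v$ satisfies $H(v)>y+\gamma v/16$. With $r=1+\lfloor\gamma v/(16y)\rfloor$, this implies $v\le16ry/\gamma$ and $H(v)>ry$. A union bound gives

$$\mathbb P[\Psi^*>y]\le\sum_{r\ge1}2e^{-r\gamma y/c}.$$

This bound does not depend on the requests. Hence $\mathbb Ee^{2\theta\Psi^*}\le c$ when $\theta$ is a small absolute multiple of $\gamma$. The lemma follows from (8) and Markov's inequality. ∎

## References

[1] K. N. Chadha, A. A. Kulkarni and J. Nair, "Efficiency fairness tradeoff in battery sharing," arXiv:1908.00699, 2019.

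[2] V. Deulkar, J. Nair and A. A. Kulkarni, "Statistical economies of scale in battery sharing," arXiv:1912.00462, 2019.

[3] V. Deulkar and J. Nair, "Pareto-optimal energy sharing between battery-equipped renewable generators," arXiv:2005.09222, 2020.

[4] D. Zhao, H. Wang, J. Huang and X. Lin, "Virtual energy storage sharing and capacity allocation," arXiv:1907.02005, 2019.

[5] M. Rasouli et al., "Cloud storage for multi-service battery operation (extended version)," arXiv:1906.00732, 2019.

[6] I. R. Cohen, "Balanced posted prices in stationary two-sided markets," arXiv:2610.31153, 2026.

[7] C. Onyeze, S. R. Sinclair, C. Hssaine and S. Banerjee, "Sequential fair allocation with replenishments: A little envy goes an exponentially long way," arXiv:2508.21753, 2025.

[8] Y. P. Liu, A. Sah and M. Sawhney, "A Gaussian fixed point random walk," in *Proc. Innovations in Theoretical Computer Science*, 2022.

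[9] Y. Dagan and G. Kur, "A bounded-noise mechanism for differential privacy," in *Proc. Conference on Learning Theory*, 2022.

[10] Y. Azar, A. Z. Broder, A. R. Karlin and E. Upfal, "Balanced allocations," *SIAM Journal on Computing*, vol. 29, no. 1, pp. 180–200, 1999.

[11] T. Liang, A. Rakhlin and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," in *Proc. Conference on Learning Theory*, 2015.

[12] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
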